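# Lossless Discretization of Powered Descent Guidance with the Quantum Relative Entropy Cone

Claude

*Autonomous unpublished manuscript*

**We show that the steering of a variable-mass lander can be optimized by a finite conic program with no parameterization of the control. In uniform gravity, without drag or pointing constraints, the set of states reachable by a burn at constant thrust magnitude is an affine image of a slice of the dual of the relative entropy cone of 2 × 2 Hermitian matrices. No second-order cone or semidefinite program describes this set exactly. For a bounded mass ratio, we approximate it from within, to relative error ε, by $O(\sqrt{\log(1/\varepsilon)})$ matrix inequalities of bounded size, whereas any fixed basis for the control needs at least of order $\varepsilon^{-1/2}$ functions in the worst case. For a given piecewise constant throttle, with convex state constraints imposed at nodes, the conic program is exact. For a given time of flight and no state constraints, two nested line searches over a program with three such cones solve the minimum fuel problem to any prescribed tolerance.**

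## Nomenclature

| | | |
|---|---|---|
| $D(P\Vert Q)$ | = | quantum relative entropy |
| $d$ | = | least terminal miss for a given throttle |
| $\mathcal E,\ \mathcal E^*$ | = | relative entropy cone and its dual |
| $e$ | = | thrust direction |
| $h$ | = | support function of $\mathcal K$ |
| $\mathcal K$ | = | set of pairs $(w,j)$ attainable in one burn |
| $m_a,\ m_b$ | = | masses at the start and end of a burn |
| $s,\ L$ | = | start and length of the minimum thrust arc |
| $T_c,\ \Gamma$ | = | net thrust vector and its magnitude |
| $w,\ j$ | = | normalized velocity increment and impulse |
| $\alpha$ | = | mass flow per unit thrust |
| $\kappa$ | = | mass ratio $m_a/m_b$ |
| $\rho_1,\ \rho_2$ | = | bounds on thrust magnitude |
| $[x_0,x]$ | = | Hermitian matrix with eigenvalues $x_0\pm\Vert x\Vert$ |

## I. Introduction

This paper gives an exact finite-dimensional conic description of a rocket burn and applies it to planetary landing. The starting point is the method of Açıkmeşe and Ploen [1], which reaches a second-order cone program (SOCP) in three steps. The lower thrust bound is relaxed, the mass-dependent bounds are replaced by Taylor expansions, and the control is expanded in basis functions. The first step is lossless and the other two are not. Reference [1] points out that the size of the SOCP matters onboard, and suggests Chebyshev polynomials as a way to reduce it. We ask whether the passage to a finite conic program has to lose anything at all.

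The method of [1] has been extended to minimum landing error [2] and to pointing constraints [3]; see the survey [4]. These extensions all discretize the control. Luo et al. [5] bound the failure of the relaxation after discretization. Upadhyay et al. [6] enforce the constraints at all times, with exactness relative to the class of piecewise constant controls. The closest earlier idea is to use moments of the control as decision variables [7,8]. For a scalar input with constant bounds, the first two moments fill a region between two parabolas, and this is used in [8] to raise the order of a bang-bang discretization. For a steerable thrust vector, the corresponding set is not semialgebraic.

Indirect methods are free of basis functions. The linear tangent steering law and its integrals are classical [9], and they reduce landing to a small nonlinear problem [10,11]. The convex dual formulation through support functions is also classical [12]. These descriptions are exact but not conic. A conic description can be combined with other convex constraints and passed to an interior-point method, which is the purpose of [1].

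We find that the required cone comes from quantum information theory. Let $w$ be the velocity increment of a burn and $j$ its impulse, both normalized as in Sec. II, and identify vectors of $\mathbb R^4$ with $2\times2$ Hermitian matrices. We prove that the points

$$(2+\ln m_am_b,\ w),\qquad (m_a+m_b,\ j)$$

generated by all burns form exactly a cross section of the dual of the relative entropy cone. The proof uses an integral formula of Frenkel [13], which has been developed further in [14,15], with the spacecraft mass as the variable of integration. We know of no earlier connection between that formula and guidance, and of no earlier exact conic formulation of a steered burn.

Three consequences follow. First, for a given piecewise constant throttle, both approximations of [1] can be removed, and the resulting program has a known self-concordant barrier [16]. Second, adapting [17,18], we obtain semidefinite inner approximations with $O(n)$ blocks and error $2^{-2n^2+O(n\log n)}$, uniformly over all steering laws. In contrast, no choice of $M$ basis functions has worst-case error below order $M^{-2}$. Third, for a given time of flight and no state constraints, the optimal throttle is found by two line searches with a global guarantee. The switching times are not variables of the conic program, and we do not treat pointing constraints or state constraints between nodes.

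Section II defines the problem and the attainable set of a burn. Section III proves the representation, and Sec. IV compares semidefinite approximations with basis functions. Section V optimizes the throttle, Sec. VI gives two examples, and Sec. VII concludes.

## II. Problem Formulation

We use the point mass model of [1], with $r\in\mathbb R^3$ and constant gravity $g$:

$$\ddot r=g+T_c/m,\qquad \dot m=-\alpha\|T_c\|,\qquad 0<\rho_1\le\|T_c\|\le\rho_2 \tag{1}$$

Controls are measurable, and $\rho_1<\rho_2$. The time of flight $t_f$ is given, as it is in each step of the line search of [1]. We assume that

$$m_{\min}\triangleq m_{\rm wet}-\alpha\rho_2t_f>0$$

*Problem 1:*

$$\max_{T_c(\cdot)}\ m(t_f)\quad\text{subject to (1)},$$

$$m(0)=m_{\rm wet},\quad r(0)=r_0,\quad \dot r(0)=\dot r_0,\quad r(t_f)=\dot r(t_f)=0$$

□

A *burn* is a time interval $[t_a,t_b]$, of length $\Delta$, on which $\|T_c\|$ equals a constant $\Gamma$. The mass falls linearly from $m_a$ to $m_b$, so the direction $e=T_c/\Gamma$ can be regarded as a function of mass. Define

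$$w=\int_{m_b}^{m_a}e\,\frac{\mathrm dm}{m},\qquad j=\int_{m_b}^{m_a}e\,\mathrm dm \tag{2}$$

Since $t_b-t=(m-m_b)/(\alpha\Gamma)$, integration of (1) gives

$$\dot r(t_b)=\dot r(t_a)+g\Delta+\frac w\alpha,\qquad r(t_b)=r(t_a)+\dot r(t_a)\Delta+\frac{g\Delta^2}2+\frac{j-m_bw}{\alpha^2\Gamma} \tag{3}$$

Let $\mathcal K=\mathcal K(m_a,m_b)\subset\mathbb R^6$ be the set of pairs (2) obtained with $\|e\|\le1$. The next lemma shows that allowing $\|e\|<1$ adds no points.

*Lemma 1:* Let $m_a>m_b>0$. The set $\mathcal K$ is compact and convex, and for $p,q\in\mathbb R^3$,

$$h(p,q)\triangleq\max_{(w,j)\in\mathcal K}(p^Tw-q^Tj)=\int_{m_b}^{m_a}\|p-mq\|\,\frac{\mathrm dm}{m} \tag{4}$$

Every point of $\mathcal K$ is attained by a piecewise continuous $e$ with $\|e\|=1$.

*Proof:* The set $\mathcal K$ is a continuous linear image of a weakly compact convex subset of $L^2$, and (4) follows by pointwise maximization. A boundary point of $\mathcal K$ maximizes (4) for some $(p,q)\ne0$. The vector $p-mq$ vanishes for at most one $m$, so this point is attained by the linear tangent law

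$$e_0(m)=\frac{p-mq}{\|p-mq\|} \tag{5}$$

Because $h>0$ away from zero, the origin is interior to $\mathcal K$. Every point of $\mathcal K$ is therefore $\beta$ times a boundary point, with $0\le\beta\le1$.

Let $\chi=-1$ on a subinterval of half the length of $[m_b,m_a]$, and $\chi=1$ elsewhere. Then $\int\chi\,\mathrm dm=0$. The integral $\int\chi\,\mathrm dm/m$ changes sign as the subinterval slides from one end to the other, so it vanishes in some position. With a unit vector $\hat n$ orthogonal to $p$ and $q$, the direction

$$e=\beta e_0+\sqrt{1-\beta^2}\,\chi\hat n$$

has unit length and attains the point. □

## III. Conic Representation of a Burn

For $x_0\in\mathbb R$ and $x\in\mathbb R^3$, write

$$[x_0,x]=\begin{bmatrix}x_0+x_3&x_1-\mathrm ix_2\\ x_1+\mathrm ix_2&x_0-x_3\end{bmatrix}$$

Every $2\times2$ Hermitian matrix has this form. The eigenvalues are $x_0\pm\|x\|$, and $\operatorname{tr}([x_0,x][y_0,y])=2(x_0y_0+x^Ty)$. Denote the positive and negative parts of a Hermitian matrix by $X_\pm\succeq0$, so that $X=X_+-X_-$. The eigenvalue formula gives

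$$\operatorname{tr}[x_0,x]_+=x_0+\max\{|x_0|,\|x\|\} \tag{6}$$

For $P,Q\succeq0$, the quantum relative entropy is

$$D(P\Vert Q)=\operatorname{tr}P(\ln P-\ln Q)$$

with the value $+\infty$ unless $\ker Q\subset\ker P$. It is jointly convex and positively homogeneous. For $2\times2$ matrices, its epigraph

$$\mathcal E=\{(P,Q,\tau):P,Q\succeq0,\ D(P\Vert Q)\le\tau\}$$

is a closed convex cone of dimension nine. Its dual under the trace inner product is denoted by $\mathcal E^*$. We use the following published result.

*Theorem 1 (Frenkel [13]):* For positive semidefinite matrices $P$ and $Q$,

$$D(P\Vert Q)=\operatorname{tr}(P-Q)+\int_{-\infty}^{\infty}\frac{\operatorname{tr}\big((1-t)P+tQ\big)_-}{|t|(t-1)^2}\,\mathrm dt$$

□

Replace $Q$ by $m_bQ$ and substitute $m=m_bt/(t-1)$. With $X(m)=P-mQ$, this gives

$$D(P\Vert Q)-(1+\ln m_b)\operatorname{tr}P+m_b\operatorname{tr}Q=\int_{m_b}^\infty\operatorname{tr}X_+\frac{\mathrm dm}m+\int_0^{m_b}\operatorname{tr}X_-\frac{\mathrm dm}m \tag{7}$$

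The weight $\mathrm dm/m$ in (7) is the same as in (4). The following lemma chooses the traces of $P$ and $Q$ so that the integrals in (7) are supported exactly on the burn.

*Lemma 2:* Let $m_a>m_b>0$. For $P=[p_0,p]\succeq0$ and $Q=[q_0,q]\succeq0$, define

$$G(P,Q)=D(P\Vert Q)-(2+\ln m_am_b)\,p_0+(m_a+m_b)\,q_0 \tag{8}$$

Then

$$G(P,Q)\ge\int_{m_b}^{m_a}\max\{|p_0-mq_0|,\|p-mq\|\}\frac{\mathrm dm}m\ge h(p,q) \tag{9}$$

Moreover, for any $p,q\in\mathbb R^3$, the scalars $p_0,q_0$ determined by

$$p_0-m_bq_0=\|p-m_bq\|,\qquad p_0-m_aq_0=-\|p-m_aq\| \tag{10}$$

give $0\preceq m_bQ\preceq P\preceq m_aQ$ and $G(P,Q)=h(p,q)$.

*Proof:* Subtract

$$\int_{m_b}^{m_a}(p_0-mq_0)\frac{\mathrm dm}m=p_0\ln\frac{m_a}{m_b}-q_0(m_a-m_b)$$

from both sides of (7). The left side becomes $G$. Using (6) on $[m_b,m_a]$, we obtain

$$G=\int_{m_b}^{m_a}\max\{|p_0-mq_0|,\|p-mq\|\}\frac{\mathrm dm}m+\int_{m_a}^\infty\operatorname{tr}X_+\frac{\mathrm dm}m+\int_0^{m_b}\operatorname{tr}X_-\frac{\mathrm dm}m \tag{11}$$

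This proves (9).

Under (10), $X(m_b)$ is positive semidefinite and singular, and $X(m_a)$ is negative semidefinite and singular. Hence

$$Q=\frac{X(m_b)-X(m_a)}{m_a-m_b}\succeq0,\qquad m_bQ\preceq P\preceq m_aQ$$

Thus $X(m)$ is nonincreasing in $m$, and the last two integrals in (11) vanish. For $m_b\le m\le m_a$, we have $X(m_a)\preceq X(m)\preceq X(m_b)$. The smaller eigenvalue of $X(m)$ is therefore at most zero, and the larger is at least zero. This means that $|p_0-mq_0|\le\|p-mq\|$, so (11) reduces to (4). □

We can now state the main result.

*Theorem 2:* Let $m_a>m_b>0$. Then $(w,j)\in\mathcal K(m_a,m_b)$ if and only if

$$\Big(-\tfrac12[\,2+\ln m_am_b,\ w\,],\ \ \tfrac12[\,m_a+m_b,\ j\,],\ \ 1\Big)\in\mathcal E^* \tag{12}$$

Conversely, every point of $\mathcal E^*$ with last coordinate 1 has the form (12) for unique $m_a\ge m_b>0$ and $(w,j)\in\mathcal K(m_a,m_b)$, where $\mathcal K=\{0\}$ if $m_a=m_b$.

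*Proof:* By the definition of the dual cone, (12) states that

$$p^Tw-q^Tj\le G(P,Q)\qquad\forall\ P,Q\succeq0 \tag{13}$$

By Lemma 2, this is equivalent to $p^Tw-q^Tj\le h(p,q)$ for all $p,q$. By Lemma 1, it is equivalent to $(w,j)\in\mathcal K$.

For the converse, let $(-\frac12[A,w],\frac12[B,j],1)\in\mathcal E^*$, and put $\mu=\exp(A/2-1)$. Testing with $P=\mu I$ and $Q=I$ gives $2\mu\ln\mu\ge\mu A-B$, that is, $B\ge2\mu$. Consequently, there are unique $m_a\ge m_b>0$ with sum $B$ and product $\mu^2$. They satisfy $A=2+\ln m_am_b$.

If $m_a>m_b$, the first part applies. If $m_a=m_b$, equality holds in (13) at $(\mu I,I)$. The gradients of $G$ with respect to $p$ and $q$ vanish there, so $w=j=0$. □

The converse shows that the cone is intrinsic to the problem: its cross section contains all burns and nothing else. It also yields a matrix form of the rocket equation.

*Corollary 1:* Suppose that $p-mq\ne0$ on $[m_b,m_a]$, and define $P,Q$ by (10). Then $P,Q\succ0$, and the steering law (5) produces the $w$ given by

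$$\tfrac12[\,\ln m_am_b,\ w\,]=\ln P-\ln Q \tag{14}$$

*Proof:* The matrices $X(m_b)$ and $-X(m_a)$ are positive semidefinite of rank one. Their ranges coincide only if $p-m_bq$ and $p-m_aq$ point in opposite directions, which is excluded. Hence $Q\succ0$ and $P\succ0$. For the pair $(w,j)$ produced by (5), inequality (13) is an equality at $(P,Q)$. Differentiation with respect to $P$ gives (14). □

For a fixed thrust direction, $P$ and $Q$ commute, and $\ln P-\ln Q$ has eigenvalues $\ln m_a$ and $\ln m_b$. Equation (14) then reduces to Tsiolkovsky's formula $\|w\|=\ln(m_a/m_b)$.

### A. Absence of a Semidefinite Representation

The cones used in [1] cannot give an exact description.

*Lemma 3:* For $m_a>m_b>0$, the set $\mathcal K$ is not a projection of the feasible set of any finite second-order cone or semidefinite program.

*Proof:* Otherwise $h$ would be semialgebraic, by the Tarski–Seidenberg theorem. For orthonormal $\hat n_1,\hat n_2$, the function

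$$\gamma(\xi)=\frac{\mathrm d}{\mathrm d\xi}h(\xi\hat n_1,\hat n_2)=\operatorname{arsinh}\frac\xi{m_b}-\operatorname{arsinh}\frac\xi{m_a}$$

would then be semialgebraic too. It is continuous and nonconstant, and $\exp\gamma(\xi)$ is an algebraic function of $\xi$. The graph of the exponential over an interval would thus be semialgebraic, which is false. □

### B. Lossless Discretization

Fix nodes $0=t_0<\dots<t_N=t_f$ and a thrust level $\Gamma_i\in[\rho_1,\rho_2]$ on each interval $[t_{i-1},t_i]$. Put

$$\Delta_i=t_i-t_{i-1},\qquad m_0=m_{\rm wet},\qquad m_i=m_{i-1}-\alpha\Gamma_i\Delta_i$$

Let $\mathcal X\subset\mathbb R^6$ be defined by second-order cone constraints, such as the glide slope and velocity bounds of [1]. We call $\|(r(t_f),t_f\dot r(t_f))\|$ the *miss*.

*Problem 2:* With $v_0=\dot r_0$, minimize $\|(r_N,t_fv_N)\|$ over $(r_i,v_i,w_i,j_i)$, $i=1,\dots,N$, subject to

$$v_i=v_{i-1}+g\Delta_i+\frac{w_i}\alpha,\qquad r_i=r_{i-1}+v_{i-1}\Delta_i+\frac{g\Delta_i^2}2+\frac{j_i-m_iw_i}{\alpha^2\Gamma_i}$$

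$$\Big(-\tfrac12[2+\ln m_{i-1}m_i,\,w_i],\ \tfrac12[m_{i-1}+m_i,\,j_i],\ 1\Big)\in\mathcal E^*,\qquad (r_i,v_i)\in\mathcal X$$

□

*Corollary 2:* The feasible sequences $(r_i,v_i)$ of Problem 2 are exactly the nodal states of those trajectories of (1), from the given initial state, that have the prescribed thrust levels and lie in $\mathcal X$ at $t_1,\dots,t_N$.

*Proof:* Apply (3), Theorem 2, and Lemma 1 on each interval. □

The intervals need not be short. Nodes are required only where the throttle changes or a state constraint is to be imposed.

Without state constraints, the dual of Problem 2 is particularly small. For $y=(y_1,y_2)\in\mathbb R^6$, let

$$\lambda_y(t)=(t_f-t)y_1+t_fy_2,\qquad \ell(y)=y_1^T\Big(r_0+\dot r_0t_f+\frac{gt_f^2}2\Big)+t_fy_2^T(\dot r_0+gt_f)$$

Consider any measurable throttle $\Gamma(t)\in[\rho_1,\rho_2]$, with $\dot m=-\alpha\Gamma$ and $\sigma=\Gamma/m$. The terminal states obtained with $\|T_c\|\le\Gamma$ form a compact convex set. The least miss is its distance from the origin, namely,

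$$d[\Gamma]=\max_{\|y\|\le1}\Big\{\ell(y)-\int_0^{t_f}\|\lambda_y\|\,\sigma\,\mathrm dt\Big\} \tag{15}$$

On the $i$th burn of Problem 2, we have $\lambda_y=p^{(i)}-mq^{(i)}$, where

$$q^{(i)}=-\frac{y_1}{\alpha\Gamma_i},\qquad p^{(i)}=\lambda_y(t_i)+m_iq^{(i)}$$

Let $G_i$ be the function (8) for that burn. Lemma 2 turns (15) into

$$d[\Gamma]=\max_{\|y\|\le1,\ p_0^{(i)},\,q_0^{(i)}}\Big\{\ell(y)-\frac1\alpha\sum_{i=1}^NG_i\big([p_0^{(i)},p^{(i)}],[q_0^{(i)},q^{(i)}]\big)\Big\} \tag{16}$$

where all matrix arguments are positive semidefinite.

*Remark 1:* By Corollary 1.7 of [16], the function

$$-\ln\big(\tau-D(P\Vert Q)\big)-\ln\det P-\ln\det Q$$

is a self-concordant barrier for $\mathcal E$ with parameter 5. In epigraph form, (16) therefore has $6+3N$ variables and a barrier with parameter $5N+1$. Section V needs only $N\le3$, that is, at most 15 variables. □

## IV. Semidefinite Approximation and the Limits of Basis Functions

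A solver restricted to semidefinite cones must approximate $\mathcal K$. This section shows that very few cones suffice. We choose the unit of mass so that $m_b=1$ and $m_a=\kappa>1$.

### A. Semidefinite Inner Approximation

We use the approximation of the matrix logarithm by square roots and quadrature due to Fawzi, Saunderson, and Parrilo [17]. As in [18], a Gauss–Radau rule makes the error one-sided. The error bound in [17] assumes a bounded spectral range. We need a bound without that assumption, because $P$ and $Q$ become singular at a thrust reversal.

Let $0=\nu_1<\dots<\nu_k<1$ and $\omega_i>0$ be the nodes and weights of the Gauss–Radau rule on $[0,1]$, which is exact up to degree $2k-2$. For $\xi>0$, define

$$\varphi_\nu(\xi)=\frac{\xi-1}{1+\nu(\xi-1)},\qquad F(\xi)=2^n\sum_{i=1}^k\omega_i\,\varphi_{\nu_i}\big(\xi^{1/2^n}\big)$$

Also define

$$\pi(\nu)=\nu\prod_{i=2}^k(\nu-\nu_i)^2,\qquad c_k=\int_0^1\pi\,\mathrm d\nu\le1,\qquad \delta=c_k2^n\Big(\frac{2k}{2^n}\Big)^{2k}$$

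*Lemma 4:* If $2^n\ge2k$, then for all $\xi>0$,

$$0\le F(\xi)-\ln\xi\le\delta\,(\xi+\xi^{-1}-2)$$

*Proof:* We have $\ln\xi=\int_0^1\varphi_\nu(\xi)\,\mathrm d\nu$. Interpolate $\varphi_\nu(\xi)$, as a function of $\nu$, at the zeros of $\pi$ counted with multiplicity. The rule integrates the interpolant exactly. The divided difference form of the remainder gives

$$\sum_i\omega_i\varphi_{\nu_i}(\xi)-\ln\xi=(\xi-1)^{2k}\int_0^1\frac{\pi(\nu)\,\mathrm d\nu}{\big(1+\nu(\xi-1)\big)\prod_{i\ge2}\big(1+\nu_i(\xi-1)\big)^2}$$

Each of the $2k-1$ factors in the denominator is at least $\min\{1,\xi\}$. With $\beta=|\ln\xi|$, the right side therefore lies between $0$ and $c_k(\exp\beta-1)^{2k}$.

Apply this bound at $\xi^{1/2^n}$. By convexity of the exponential and $2^n\ge2k$,

$$0\le F(\xi)-\ln\xi\le c_k2^n\Big(\exp\frac\beta{2^n}-1\Big)^{2k}\le\delta\Big(\exp\frac\beta{2k}-1\Big)^{2k}$$

Finally,

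$$\Big(\exp\frac\beta{2k}-1\Big)^{2k}\le\exp(\beta)\big(1-\exp(-\beta)\big)^2=\xi+\xi^{-1}-2$$

□

Introduce Hermitian $4\times4$ variables $Z_1,\dots,Z_n$ and $W_1,\dots,W_k$. Put

$$R=P\otimes I,\qquad Z_0=I\otimes\bar Q,\qquad Y=Z_n-R,\qquad \psi=[1\ \ 0\ \ 0\ \ 1]^T$$

where the bar denotes entrywise conjugation. Consider the linear matrix inequalities (LMIs)

$$\begin{bmatrix}Z_{l-1}&Z_l\\Z_l&R\end{bmatrix}\succeq0\quad(l=1,\dots,n),\qquad \begin{bmatrix}Y-W_i&\sqrt{\nu_i}\,Y\\ \sqrt{\nu_i}\,Y&R+\nu_iY\end{bmatrix}\succeq0\quad(i=1,\dots,k)$$

$$Z_n\succeq0,\qquad Q\preceq P\preceq\kappa Q,\qquad \tau\ge-2^n\sum_i\omega_i\,\psi^*W_i\psi \tag{17}$$

Let $\tilde{\mathcal K}$ be the set of $(w,j)$ for which every solution of (17) satisfies

$$\tau\ge(2+\ln\kappa)p_0+p^Tw-(\kappa+1)q_0-q^Tj$$

*Theorem 3:* Suppose that $2^n\ge2k$ and $\varepsilon\triangleq8\kappa\delta<1$. Then

$$(1-\varepsilon)\mathcal K\subset\tilde{\mathcal K}\subset\mathcal K \tag{18}$$

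The set $\tilde{\mathcal K}$ has a semidefinite representation with $n+k+4$ Hermitian blocks of order at most 8. For $k=n$, we have $\varepsilon\le\kappa\,2^{-2n^2+O(n\log n)}$.

*Proof:* System (17) is strictly feasible: take $P=\sqrt\kappa I$, $Q=I$, $Z_l=I/2$ for $l\ge1$, and then $-W_i$ and $\tau$ large. Conic duality therefore represents $\tilde{\mathcal K}$ with one positive semidefinite multiplier for each inequality in (17). Strict feasibility also shows that solutions with $P,Q\succ0$ are dense, so only these need to be tested.

Fix $P,Q\succ0$ with $Q\preceq P\preceq\kappa Q$. We first find the least feasible $\tau$. Let a hat denote congruence by $R^{-1/2}$. The first family of LMIs states that $\hat Z_l^2\preceq\hat Z_{l-1}$. Since the square root is operator monotone,

$$0\preceq\hat Z_n\preceq\hat Z_0^{1/2^n}$$

By Schur complements, the second family states that $\hat W_i\preceq\varphi_{\nu_i}(\hat Z_n)$. Each $\varphi_{\nu_i}$ is operator monotone on $[0,\infty)$, so $\hat W_i\preceq\varphi_{\nu_i}(\hat Z_0^{1/2^n})$. All these upper bounds can be attained together.

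Let $(P_i,a_i)$ and $(Q_l,b_l)$ be orthonormal eigenpairs of $P$ and $Q$. The matrices $R$ and $Z_0$ have the common eigenvectors $a_i\otimes\bar b_l$. Hence the least $\tau$ is

$$\tilde D=-\sum_{i,l}|a_i^*b_l|^2P_i\,F(Q_l/P_i)$$

The same sum with $\ln$ in place of $F$ equals $D$. With $H=P-Q$, Lemma 4 gives

$$0\le D-\tilde D\le\delta\operatorname{tr}(Q+P^2Q^{-1}-2P)=\delta\operatorname{tr}HQ^{-1}H$$

From $0\preceq H\preceq(\kappa-1)Q$, we get $HQ^{-1}H\preceq(\kappa-1)H$. Thus

$$D-\tilde D\le2\delta(\kappa-1)(p_0-q_0)$$

The affine function $p_0-mq_0$ falls from $\beta_1=p_0-q_0\ge0$ at $m=1$ to $-\beta_2\le0$ at $m=\kappa$. By (9),

$$G\ge\frac1\kappa\int_1^\kappa|p_0-mq_0|\,\mathrm dm=\frac{\kappa-1}{\kappa}\,\frac{\beta_1^2+\beta_2^2}{2(\beta_1+\beta_2)}\ge\frac{(\kappa-1)\beta_1}{4\kappa}$$

Consequently, $\tilde G\triangleq G-(D-\tilde D)$ satisfies

$$(1-\varepsilon)G\le\tilde G\le G$$

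A pair $(w,j)$ belongs to $\tilde{\mathcal K}$ exactly when $p^Tw-q^Tj\le\tilde G$ for all such $P,Q$. Since $G\ge h$, the first inclusion in (18) follows.

For the second inclusion, let $(w,j)\in\tilde{\mathcal K}$. Given $p,q$, take $P,Q$ from (10) and test with $(P+\theta I,Q+\theta I)$, where $\theta>0$. Convexity and homogeneity of $G$ give

$$p^Tw-q^Tj\le h(p,q)+\theta G(I,I)$$

Letting $\theta\to0$ shows that $(w,j)\in\mathcal K$. The estimate for $k=n$ follows from $c_k\le1$. □

Because the approximation is from within, every point of $\tilde{\mathcal K}$ can be flown exactly. Thus the safety property that [1] proves for its Taylor expansions is retained.

### B. Lower Bound for Basis Functions

Let $\phi_1,\dots,\phi_M$ be arbitrary measurable functions on the burn. Let $\mathcal K_\phi\subset\mathcal K$ be generated by the controls that satisfy $\|e\|\le1$ throughout the burn and whose acceleration $\Gamma e/m$ has components in the span of the $\phi_i$.

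*Theorem 4:* If $(1-\varepsilon)\mathcal K\subset\mathcal K_\phi$, then

$$\varepsilon\ge\frac1{2\kappa(M+1)^2}$$

*Proof:* For $i=0,\dots,M$, put

$$\theta=\frac{\kappa-1}{M+1},\qquad \mu_i=1+\Big(i+\frac12\Big)\theta,\qquad \chi_i(m)=\operatorname{sgn}(\mu_i-m)$$

Fix a unit vector $\hat n$, and note that $h_i\triangleq h(\mu_i\hat n,\hat n)\le(\kappa-1)^2/2$. By assumption, some control of the given form has a component $\eta_i=\hat n^Te$ with

$$\int_1^\kappa(\mu_i-m)\eta_i\,\frac{\mathrm dm}m=(1-\varepsilon)h_i$$

Since $|\eta_i|\le1$, we have $(\mu_i-m)(\chi_i-\eta_i)=|\mu_i-m|\,|\chi_i-\eta_i|$. Hence

$$\int_1^\kappa|\mu_i-m|\,|\chi_i-\eta_i|\,\mathrm dm\le\kappa\varepsilon h_i\le\frac{\kappa\varepsilon(\kappa-1)^2}2$$

The $M+1$ functions $\eta_i$ lie in a space of dimension at most $M$. Choose $\gamma_i$ with $\sum\gamma_i\eta_i=0$ and $\sum|\gamma_i|=1$. Then $S=\sum\gamma_i\chi_i=\sum\gamma_i(\chi_i-\eta_i)$ satisfies

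$$\int_1^\kappa|S|\,\min_i|\mu_i-m|\,\mathrm dm\le\frac{\kappa\varepsilon(\kappa-1)^2}2$$

On the interval of length $\theta$ centered at $\mu_i$, the function $S$ is constant on each half and has a jump of size $2|\gamma_i|$. That interval contributes at least $|\gamma_i|\theta^2/4$ to the integral. Summing gives $\theta^2/4\le\kappa\varepsilon(\kappa-1)^2/2$, which is the claim. □

*Remark 2:* Theorem 4 is a worst-case bound, and it includes Chebyshev polynomials. It arises from thrust reversals at an unknown time, such as the one in the vertical descent example of [1, Sec. VI]. An individual smooth steering law can be approximated much faster. □

## V. Optimal Throttle Schedule and a Solution Algorithm

We now return to Problem 1, which has no state constraints. For $0\le L\le t_f$ and $0\le s\le t_f-L$, let $\Gamma_{s,L}$ equal $\rho_1$ on $[s,s+L]$ and $\rho_2$ elsewhere. Denote its mass history by $m_{s,L}$. Its fuel use is

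$$\alpha\big(\rho_2t_f-(\rho_2-\rho_1)L\big) \tag{19}$$

Every admissible throttle uses the amount (19) for exactly one $L$. Write $d(s,L)=d[\Gamma_{s,L}]$, which is the value of the conic program (16) with $N\le3$.

The max-min-max structure of optimal throttles is known [19,20]. Part 1 of the next lemma is a comparison form of that fact. The proof uses the sign change argument of Karlin and Novikoff [21].

*Lemma 5:*

1) For every admissible throttle $\Gamma$ with fuel use (19), there is an $s$ such that $d(s,L)\le d[\Gamma]$.

2) For $0<L<t_f$, the function $d(s,L)$ is convex in the variable

$$\zeta(s)=-\int_0^{t_f}\ln m_{s,L}\,\mathrm dt$$

which increases strictly with $s$. It is Lipschitz in $s$ with constant $\Lambda=(\rho_2-\rho_1)t_f/m_{\min}$.

3) The function $d^*(L)=\min_sd(s,L)$ is nondecreasing.

*Proof:* For $\|y\|\le1$, the function $f=\|\lambda_y\|$ is convex in time, and $|f'|\le1$. With $z=\ln m$, integration by parts gives

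$$\alpha\int_0^{t_f}f\sigma\,\mathrm dt=f(0)z(0)-f(t_f)z(t_f)+\int_0^{t_f}f'z\,\mathrm dt \tag{20}$$

For fixed $y$, the boundary terms depend only on $L$.

We use the following fact twice. If $b$ has zero integral and changes sign at most once, from negative to positive, then $\int ab\ge0$ for every bounded nondecreasing $a$. To see this, subtract from $a$ its value at the sign change.

For part 1, the difference $m_{s,L}-m$ vanishes at both ends. It is nonincreasing on $[0,s]$, nondecreasing on $[s,s+L]$, and nonincreasing afterward. Thus $b=\ln m_{s,L}-\ln m$ has the required sign pattern. It is nonnegative when $s=0$ and nonpositive when $s=t_f-L$, so its integral vanishes for some $s$. For this $s$, we have $\int f'b\,\mathrm dt\ge0$ for every $y$. Equations (15) and (20) then give $d(s,L)\le d[\Gamma]$.

For part 2, the derivative $\partial m_{s,L}/\partial s$ equals $-\alpha(\rho_2-\rho_1)$ on $(s,s+L)$ and zero outside this interval. This shows that $\zeta'>0$, and (20) gives the Lipschitz bound. It also gives

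$$\frac{\mathrm d}{\mathrm d\zeta}\int_0^{t_f}f'\ln m_{s,L}\,\mathrm dt=-\int_0^Lf'(s+\theta)\,\varpi_s(\theta)\,\mathrm d\theta$$

where $\varpi_s$ is the probability density on $[0,L]$ proportional to $1/(m_{\rm wet}-\alpha\rho_2s-\alpha\rho_1\theta)$.

For $s'>s$, the ratio $\varpi_{s'}/\varpi_s$ increases with $\theta$. Hence $\varpi_{s'}-\varpi_s$ has zero integral and the required sign pattern, and

$$\int_0^L f'(s+\theta)\varpi_s\,\mathrm d\theta\le\int_0^L f'(s+\theta)\varpi_{s'}\,\mathrm d\theta\le\int_0^L f'(s'+\theta)\varpi_{s'}\,\mathrm d\theta$$

Thus (20) is concave in $\zeta$, and (15) is a maximum of convex functions of $\zeta$.

For part 3, decreasing $L$ at fixed $s$ raises the thrust and lowers the mass pointwise. It therefore raises $\sigma$ and cannot increase (15). □

The function $d$ is continuous. By Lemmas 1 and 5, Problem 1 is feasible exactly when $d^*(0)=0$. Its optimal fuel use is then (19) at

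$$L^*=\max\{L:d^*(L)=0\}$$

*Algorithm 1:* Let $\varepsilon_m>0$ and $\varepsilon_f>0$ be tolerances on miss and fuel. To *test* a value of $L$, minimize $d(s,L)$ over $s$ by golden section search until the bracket is shorter than $\varepsilon_m/\Lambda$. Accept $L$ if $d(s,L)\le\varepsilon_m$ at the midpoint of the final bracket, and reject it otherwise. For $L=0$ and $L=t_f$ there is only one schedule, and no search is needed.

1) If $L=0$ is rejected, report that Problem 1 is infeasible.

2) If $L=t_f$ is accepted, return its schedule.

3) Otherwise, bisect between an accepted and a rejected value until they differ by at most $\varepsilon_f/(\alpha(\rho_2-\rho_1))$. Return the accepted schedule.

The steering is obtained from Problem 2 with $\mathcal X=\mathbb R^6$ and the construction in Lemma 1. □

*Theorem 5:* Suppose that each conic program is solved exactly. Algorithm 1 either correctly reports that Problem 1 is infeasible, or returns a control that satisfies (1) and has miss at most $\varepsilon_m$. If Problem 1 is feasible, this control uses at most $\varepsilon_f$ more fuel than the optimum. The algorithm solves

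$$O\big(\log(1/\varepsilon_m)\log(1/\varepsilon_f)\big)$$

programs, each with at most three relative entropy cones. The implied constant does not depend on the initial position and velocity.

*Proof:* By part 2 of Lemma 5, the golden section bracket always contains a minimizer. The tested value is therefore at most $d^*(L)+\varepsilon_m$, and a rejected $L$ has $d^*(L)>0$. This justifies step 1.

If Problem 1 is feasible, part 3 of Lemma 5 shows that every rejected $L$ exceeds $L^*$. The fuel bound follows from (19). An accepted schedule has a steering law with miss at most $\varepsilon_m$, by Corollary 2. Both searches shrink their brackets geometrically from a length of at most $t_f$, which gives the count. □

## VI. Examples

The first example can be checked by hand. Take

$$m_b=1,\qquad m_a=2,\qquad p=[2\ \ 0\ \ {-1}]^T,\qquad q=[1\ \ 0\ \ {-1}]^T$$

The thrust turns through 90 deg during the burn. Equation (10) gives $p_0=3$ and $q_0=2$, so $P$ has eigenvalues $3\pm\sqrt5$ and $Q$ has eigenvalues $2\pm\sqrt2$. Then $D(P\Vert Q)\approx2.6442$, and

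$$G=D-3(2+\ln2)+6\approx0.5647\approx\int_1^2\frac{\sqrt{(2-m)^2+(m-1)^2}}{m}\,\mathrm dm$$

in agreement with Lemma 2. Equation (14) gives $w\approx[0.4752\ \ 0\ \ 0.3856]^T$.

The second example is the Mars lander of [1], with wet mass 1905 kg and dry mass 1505 kg. Every burn within its fuel load has $\kappa<1.266$. Take $k=3$, for which $c_3=1/600$, and $n=8$. Theorem 3 gives a relative error below $7.2\times10^{-10}$, using eleven blocks of order 8 and four smaller ones. By Theorem 4, the same guarantee requires more than 23,000 basis functions, however they are chosen.

## VII. Conclusions

In the drag-free, uniform gravity model without pointing constraints, constant-thrust burns are exactly the points of a cross section of the dual relative entropy cone of $2\times2$ matrices. For a given piecewise constant throttle, this removes both the Taylor expansion and the control basis from convex powered descent guidance. Semidefinite cones cannot give an exact description, but for a bounded mass ratio $O(\sqrt{\log(1/\varepsilon)})$ of them give a safe approximation with relative error $\varepsilon$. For a given time of flight and no state constraints, the minimum fuel problem reduces to two line searches over a program with at most 15 variables.

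The following questions remain open here:

1) The switching times and the time of flight lie outside the conic program. We do not know whether the switching times can be included exactly with finitely many copies of $\mathcal E$.

2) State constraints are imposed only at nodes, and Lemma 5 is proved only in their absence. Pointing constraints are not covered.

3) We have not implemented the method. Its numerical conditioning near thrust reversals and its run time on flight hardware need to be studied.
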